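# A Coin-Tossing Proof that the Mallows Kernel is Positive Definite

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jiao and Vert that the Kendall and Mallows kernels for permutations are positive definite. The Mallows kernel is the probability that two rankings agree on a set of pairs chosen by tossing coins, so its quadratic form is an average of sums of squares. The argument needs no Euclidean embedding, no theorem of Schoenberg or Schur, and no expansion of a product or series. The same identity shows at once that the Mallows kernel with a positive parameter is strictly positive definite, and it bounds the smallest eigenvalue.

## 1 Introduction

A ranking of $n$ items can be described by the answers to $\binom n2$ questions, each asking which of two items is preferred. Counting the questions on which two rankings differ leads to two classical measures of similarity, the Kendall correlation [13] and the Mallows kernel [14]. Before either can be used in a kernel method, such as a support vector machine, it must be shown to be positive definite.

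This is the main theorem of Jiao and Vert [12, Theorem 1]. They map permutations to vectors of signs, so that the Kendall kernel becomes an inner product and the Mallows kernel a Gaussian kernel, and then invoke a theorem of Schoenberg [18]. Both statements have earlier counterparts in harmonic analysis; see [5, 6] and the account in [4, Section 5]. Mania et al. [15] later gave a finite feature map for the Mallows kernel, which yields the simplest self-contained proof that we know in the literature. In all these approaches the work lies in the Mallows kernel, since the Kendall case takes one line.

In this paper we replace that work by one observation: if each question is skipped independently with probability $e^{-\lambda}$, then the Mallows kernel is the probability that two rankings give identical answers. Obtaining kernels from random partitions is an established idea [1, 8, 17], and the partition used here has close relatives in [3, 16]. Our contribution is its application to this theorem, together with the eigenvalue bound that comes with it.

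Section 2 contains the whole proof. Section 3 extends it to strict positive definiteness, and Section 4 compares it with earlier arguments. None of our proofs relies on a cited result.

## 2 The Kendall and Mallows kernels as sums of squares

Let $n\ge 2$ and let $\mathbb S_n$ be the set of permutations of $\{1,\dots,n\}$, where $\sigma(i)$ is the rank of item $i$. A pair of items $\{i,j\}$ is *concordant* for $\sigma,\sigma'\in\mathbb S_n$ if they order $i$ and $j$ in the same way, and *discordant* otherwise. Write $n_c(\sigma,\sigma')$ and $n_d(\sigma,\sigma')$ for the numbers of such pairs. The two kernels are:

- the *Mallows kernel* $K_M^\lambda(\sigma,\sigma')=e^{-\lambda n_d(\sigma,\sigma')}$, for $\lambda\ge0$;
- the *Kendall kernel* $K_\tau(\sigma,\sigma')=\big(n_c(\sigma,\sigma')-n_d(\sigma,\sigma')\big)/\binom n2$.

Both are symmetric. A symmetric kernel $K$ on $\mathbb S_n$ is *positive definite* if $\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K(\sigma,\sigma')\ge0$ for all real coefficients $(c_\sigma)_{\sigma\in\mathbb S_n}$.

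**Theorem 1** (Jiao and Vert [12]). *For every $\lambda\geq0$, the kernel $K_M^\lambda$ is positive definite, and so is $K_\tau$.*

*Proof.* Choose a random set $S$ of pairs of items by omitting each pair independently with probability $e^{-\lambda}$. Sort the permutations into classes according to how they order the pairs in $S$. Two permutations $\sigma,\sigma'$ share a class exactly when all their discordant pairs are omitted, which has probability $e^{-\lambda n_d(\sigma,\sigma')}$. Hence

$$
\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K_M^\lambda(\sigma,\sigma')
=\mathbb E\sum_{\substack{\sigma,\sigma'\text{ in the}\\ \text{same class}}}c_\sigma c_{\sigma'}
=\mathbb E\sum_{\text{classes }C}\Big(\sum_{\sigma\in C}c_\sigma\Big)^2\ \ge\ 0. \tag{1}
$$

For the Kendall kernel, let $s_{ij}(\sigma)=\operatorname{sign}(\sigma(i)-\sigma(j))$. The product $s_{ij}(\sigma)s_{ij}(\sigma')$ is $1$ on concordant pairs and $-1$ on discordant pairs, so

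$$
\binom n2\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K_\tau(\sigma,\sigma')
=\sum_{i<j}\Big(\sum_\sigma c_\sigma s_{ij}(\sigma)\Big)^2\ \ge\ 0. \qquad\square \tag{2}
$$

Identity (2) is the argument of [12] written as a sum of squares, and we claim no improvement on it. The simplification is (1).

## 3 Extension to strict positive definiteness

A kernel is *strictly* positive definite if its quadratic form is positive for every $c\ne0$. On a finite set this is the same as being universal, meaning that every function is a linear combination of the functions $K(\sigma,\cdot)$. The Mallows kernel with $\lambda>0$ is known to have this property. Zagier [19] proved it by computing a determinant, and Bożejko and Speicher [7] by an induction over parabolic subgroups and a continuity argument. Further proofs appear in [15, Theorem 5] and [2, Proposition 1].

The property can be read directly from (1). When $\lambda>0$, there is a positive probability that no pair is omitted. Every class is then a single permutation, and the sum of squares is $\sum_\sigma c_\sigma^2>0$.

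In fact $n-1$ pairs are enough to isolate any given permutation, which leads to a quantitative statement.

**Theorem 2.** *Let $\lambda>0$ and $q=e^{-\lambda}$. The smallest eigenvalue $\mu$ of the $n!\times n!$ matrix $K_M^\lambda$ satisfies*

$$
(1-q)^{n-1}\ \le\ \mu\ \le\ \prod_{k=1}^{n-1}(1-q^k).
$$

The proof is in Appendix A. Since $1-q^k\le k(1-q)$, the two bounds differ by a factor of at most $(n-1)!$. Thus $\mu$ has exact order $\lambda^{n-1}$ as $\lambda\to0$ with $n$ fixed.

For comparison, iterating the estimate of Dykema and Nica [9, Lemma 4.1] gives a lower bound of the same form, with $1-q$ replaced by the smaller constant

$$
\frac1{1-q}\prod_{k\ge1}\frac{1-q^k}{1+q^k}\ \le\ \frac{1-q}{1+q^2}.
$$

## 4 Relation to earlier proofs

The earlier proofs of the Mallows part of Theorem 1 that compete in length with (1) are of two kinds.

**(i) Proofs from closure theorems.** One can show that $n_d$ is a squared Euclidean distance and apply Schoenberg's theorem [5, 12]. Alternatively, one can apply Schur's theorem on products of positive definite kernels, either to a factorization over pairs [6] or to the exponential series of the Kendall kernel [4, Proposition 5.1]. Each route leaves the main step to a general theorem, whose proof must be added to make the argument self-contained. Identity (1) uses only independence and linearity of expectation on a finite probability space.

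**(ii) Proofs from an explicit feature map.** The shortest verification we know of the feature map in [15, Proposition 2] runs as follows. Encode permutations by the signs $s_{ij}$, and solve $a+b=1$, $a-b=e^{-\lambda}$. Then factor the kernel and expand over all sets $T$ of pairs:

$$
\begin{aligned}
K_M^\lambda(\sigma,\sigma')&=\prod_{i<j}\big(a+b\,s_{ij}(\sigma)s_{ij}(\sigma')\big)\\
&=\sum_T a^{\binom n2-|T|}\,b^{|T|}\prod_{ij\in T}s_{ij}(\sigma)\prod_{ij\in T}s_{ij}(\sigma').
\end{aligned} \tag{3}
$$

Finally check that $a,b\ge0$, and sum against $c_\sigma c_{\sigma'}$ to obtain squares.

This argument is also elementary, and like ours it rests on the fact that the kernel is multiplicative over pairs. The gain over it is therefore smaller than the gain over (i). Our proof dispenses with the sign encoding, the coefficients $a$ and $b$, and the expansion, because the definition of the kernel is already the probability of the required event. The resulting squares are also simpler. Every square obtained from (3) mixes all $n!$ coefficients with signs, so strictness requires a further argument that these features span. The squares in (1) include the individual terms $c_\sigma^2$.

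**Sources of the idea.** The probability that two points share a block of a random partition is a well-known positive definite kernel. It was used in percolation by Aizenman and Newman [1], and developed for learning by Davies and Ghahramani [8]. Rahimi and Recht [17] and Balog et al. [3] represent the Laplace kernel on $\mathbb R^d$ in this way. Keeping each pair with probability $1-e^{-\lambda}$ is the device of Fortuin and Kasteleyn [10], and grouping binary vectors by randomly sampled coordinates is the hashing scheme of Indyk and Motwani [11].

The closest construction on groups is that of Mukherjee and Recke [16], who cut Cayley graphs of infinite groups along a Poisson family of walls. Our partition is a finite analogue, with one wall for each pair of items. We have not found it used to prove Theorem 1 or Theorem 2, although so short an argument may be known informally.

## 5 Conclusion and discussion

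Reading the Mallows kernel as a probability of agreement reduces its positive definiteness to the single identity (1), from which universality and an eigenvalue bound also follow. The coins need not be identical. Omitting $\{i,j\}$ with probability $e^{-\lambda_{ij}}$ proves, with no other change, that the weighted kernel $\exp\big(-\sum_{\{i,j\}\text{ discordant}}\lambda_{ij}\big)$ is positive definite for all $\lambda_{ij}\ge0$.

## A Proof of Theorem 2

Let $Q(c)$ denote the left side of (1), so that $\mu$ is the minimum of $Q(c)/\sum_\sigma c_\sigma^2$ over $c\neq0$.

*Lower bound.* Fix $\sigma$. With probability $(1-q)^{n-1}$, the set $S$ contains all $n-1$ pairs of items that have consecutive ranks in $\sigma$. These comparisons determine $\sigma$ by transitivity, so $\sigma$ is then alone in its class. Keeping only the classes of size one in (1) gives

$$
Q(c)\ \ge\ \sum_\sigma c_\sigma^2\;\mathbb P(\sigma\text{ is alone in its class})\ \ge\ (1-q)^{n-1}\sum_\sigma c_\sigma^2 .
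$$

*Upper bound.* For $\epsilon\in\{-1,1\}^{n-1}$, build a ranking $\sigma_\epsilon$ starting from item $1$. For $k=1,\dots,n-1$, place item $k+1$ above all earlier items if $\epsilon_k=1$, and below them all otherwise. The sign $\epsilon_k$ decides the order of exactly the $k$ pairs $\{i,k+1\}$ with $i\le k$. These rankings are therefore distinct, and

$$
n_d(\sigma_\epsilon,\sigma_{\epsilon'})=\sum_{k:\ \epsilon_k\ne\epsilon'_k}k .
$$

Set $c_{\sigma_\epsilon}=\epsilon_1\cdots\epsilon_{n-1}$, and $c_\sigma=0$ for all other permutations. Then $\sum_\sigma c_\sigma^2=2^{n-1}$, while

$$
Q(c)=\prod_{k=1}^{n-1}\ \sum_{u,v\in\{-1,1\}}uv\,q^{\,k\mathbb 1_{\{u\ne v\}}}=2^{n-1}\prod_{k=1}^{n-1}(1-q^k).
$$

Dividing gives the upper bound. $\square$
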